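\documentclass[10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dt}{\Delta t}

\title{A Short Proof of the Tracking Bounds for Adaptive\\
Feedback Linearization with Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the bias and concentration bounds stated by
Westenbroek, Mazumdar, Fridovich-Keil, Prabhu, Tomlin and Sastry for a
linearizing controller learned online with policy gradients. Comparing the
costs of two opposite probing inputs gives the mean update as a difference of
squares, so neither the cost nor the flow of the plant has to be
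differentiated. One discrete-time identity then gives both bounds. The original
argument treats the regressor as nonrandom, and we recover that case with the
stated dependence on every parameter. The same identity handles regressors with
Lipschitz dependence on the tracking error, which covers all fully linearizable
plants. An example with bounded probing noise shows that some condition on the
regressor is needed, although the original statement has none. Concentration
near the origin holds without such a condition.
\end{abstract}

\section{Introduction}

Adaptive schemes which estimate a plant and then invert the estimate can fail
when the estimate becomes singular. Westenbroek et al.\ \cite{W} avoid the
inversion by adjusting a linearizing controller directly, with a model-free
policy-gradient rule. Their main result \cite[Theorem 1]{W} concerns a sampling
period $\dt$ and probing noise of variance $\sigma^2$. Under persistent
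excitation, it bounds the mean of the tracking and parameter errors by a
decaying transient plus $O(\dt)$, and it gives sub-Gaussian fluctuations of
size $O(\sqrt{\dt}/\sigma)$.

Most of the proof in \cite{W} is spent on a single sampling interval. The
policy-gradient theorem turns the mean update into a derivative of the sampled
cost. The cost is expanded with five remainders, which are differentiated using
the sensitivity equation of the plant. The parameters are then interpolated in
time, which adds further remainders, and the noise is controlled by Gaussian
concentration for Lipschitz functions.

None of these steps is needed. The probing noise $w$ is symmetric, so the mean
update depends only on the difference between the costs of $w$ and $-w$. The
cost is a square, so this difference factors (Lemma~\ref{lem:step}). Unrolling
the resulting recursion gives identity \eqref{eq:identity} below. For a
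nonrandom regressor, a geometric series and Azuma's argument finish the proof.

In closed loop the regressor is usually random, and here the original argument
has a gap. It takes the mean of, and applies Hoeffding's inequality to, a sum
of noise terms whose weights depend on that same noise
\cite[Appendix D]{W}. We close the gap under a Lipschitz condition on the
regressor (Assumption~\ref{ass:reg}), at the cost of one more lemma and
Gronwall's inequality. This condition is not in the printed statement, and
Section~\ref{sec:example} shows that it cannot simply be dropped.
Remark~\ref{rem:hyp} describes two smaller repairs to the hypotheses. All
proofs are in the Appendix, and they use no result of \cite{W}.

\subsection{Related Work}

The algorithm and the two bounds are due to \cite{W}, and we know of no other
proof of them. Our tools are classical. Cancellation by symmetric perturbations
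underlies one-measurement gradient estimates \cite{Spall}.
Lemma~\ref{lem:pe} and its energy argument are standard in adaptive control
\cite{Anderson,SB}. Identity \eqref{eq:identity} is the first step of the
perturbation expansion of Aguech, Moulines and Priouret \cite{AMP}, which
Durmus et al.\ \cite{Durmus} use to obtain high-probability bounds for linear
recursions with independent coefficients. Here the coefficients are generated
by the feedback loop. The expansion still applies because persistence of
excitation is preserved by taking expectations.

Subtracting filtered noise from the iterates is also the basis of \cite{BC} and
of Chandak's recent elementary analysis of contractive stochastic approximation
\cite{Chandak}. The latter also discards the noise outside good events, as we
do in Corollary~\ref{cor:local}. Constant-step tracking bounds based on
Alekseev's formula appear in \cite{KBS}. These works start from a stochastic
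recursion, whereas here the recursion must first be derived from the sampled
plant.

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean and operator norms, and
$\|V\|_{\psi_2}=\inf\{s>0:\E\exp(|V|^2/s^2)\le2\}$. Conditional expectation
does not increase this norm, by Jensen's inequality. By Markov's inequality,
\begin{equation}\label{eq:tail}
|V|\le\|V\|_{\psi_2}\sqrt{\ln(2/\lambda)}
\quad\text{with probability at least }1-\lambda .
\end{equation}
We use one textbook fact \cite[Proposition 2.5.2]{V}: for a centered random
vector $V$, the norm $\|V\|_{\psi_2}$ and the least $s$ such that
\begin{equation}\label{eq:mgf}
\E\exp(a^TV)\le\exp(s^2|a|^2)\quad\text{for all }a
\end{equation}
agree up to factors depending only on the dimension.

The letter $C$ and the notation $O(\cdot)$ stand for nonrandom constants. As in
\cite{W}, they may depend on the plant, the controller structure and the bounds
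in Assumptions~\ref{ass:ref}--\ref{ass:bdd}. Any further dependence is stated.
They never depend on $k$, $\dt$, $\sigma$ or $\lambda$.

\section{Feedback Linearization}

The plant is a smooth system $\dot x=f_p(x)+g_p(x)u$, $y=h_p(x)$, with
$x\in\R^n$, $u,y\in\R^q$ and a global vector relative degree $\gamma$. Let
$\xi=\xi(x)$ list each output $y_j$ and its first $\gamma_j-1$ derivatives.
Then
\[
\dot\xi=A\xi+B\big(b_p(x)+A_p(x)u\big),
\]
where $(A,B)$ describes $q$ chains of integrators, $B^TB=I$, and $\xi$, $b_p$,
$A_p$ are smooth. For a reference $y_d$, the corresponding vector satisfies
$\dot\xi_d=A\xi_d+By_d^{(\gamma)}$. Fix $K$ with $A_c=A+BK$ Hurwitz, and put
$e=\xi-\xi_d$ and $v=y_d^{(\gamma)}+Ke$. For any input,
\begin{equation}\label{eq:error}
\dot e=A_ce+B\big(b_p(x)+A_p(x)u-v\big).
\end{equation}
The linearizing controller is the input which cancels the last term.

\section{Adaptive Control}

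The learned controller of \cite{W} is
$\hat u(\theta,x,v)=u_m(x,v)+U(x,v)\theta$. Here $u_m$ is a smooth nominal
controller, and the columns of $U$ are $\beta_j(x)$ and $\alpha_j(x)v$ for
given basis functions $\beta_j,\alpha_j$. As in \cite{W}, some parameter
$\theta^*$ gives the exact linearizing controller. With $\phi=\theta-\theta^*$
and the \emph{regressor} $W=A_pU$, this means
\begin{equation}\label{eq:match}
b_p+A_p\hat u(\theta,x,v)-v=W\phi .
\end{equation}
We write $W(t)=W(x(t),v(t))$ along the actual trajectory, and $X=(e,\phi)$.

\subsection{Idealized continuous-time behavior}

Exact gradient descent on $\frac12|W\phi|^2$ would give $\dot X=\cA(t)X$, where
\begin{equation}\label{eq:ideal}
\cA(t)=\begin{bmatrix}A_c&BG(t)\\0&-Q(t)\end{bmatrix}
\end{equation}
with $G=W$ and $Q=W^TW$. Let $\Phi(t,s)$ be its transition matrix. The
regressor is \emph{bounded and persistently exciting} if there are constants
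$\omega,\delta,c>0$ such that, almost surely and for all $t$,
\begin{equation}\label{eq:pe}
|G(t)|\le\omega,\qquad 0\preceq Q(t)\preceq\omega^2I,\qquad
\int_t^{t+\delta}Q(s)\,ds\succeq cI .
\end{equation}

\begin{lemma}\label{lem:pe}
There are $M\ge1$ and $\zeta>0$, depending only on $A_c,\omega,\delta,c$, with
the following property. If any continuous $G,Q$ satisfy \eqref{eq:pe} within an
interval, then the transition matrix of \eqref{eq:ideal} has norm at most
$M\exp(-\zeta(t-s))$ for all $s\le t$ in that interval.
\end{lemma}

The conditions \eqref{eq:pe} are convex in $(G,Q)$. Hence the same $M$ and
$\zeta$ serve for the nonrandom transition matrix $\bar\Phi$ of
$\bar\cA(t)=\E\cA(t)$.

\subsection{Sampled-data parameter updates with policy gradients}

A subscript $k$ denotes evaluation at $t_k=k\dt$. The initial values
$x_0,\theta_0$ are fixed. On $[t_k,t_{k+1})$ the input is held at
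$u_k=\hat u(\theta_k,x_k,v_k)+w_k$, where $w_k$ is the probing noise. The cost
and the update of \cite{W}, with the Gaussian score written out, are
\begin{equation}\label{eq:alg}
R_k=\frac12\Big|\frac{e_{k+1}-e_k}{\dt}-A_ce_k\Big|^2,\qquad
\hat J_k=\frac{R_kU_k^Tw_k}{\sigma^2},\qquad
\theta_{k+1}=\theta_k-\dt\,\hat J_k .
\end{equation}

\begin{assumption}\label{ass:ref}
The signals $\xi_d$ and $y_d^{(\gamma)}$ are bounded, $y_d^{(\gamma)}$ is
Lipschitz, and the basis functions are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:noise}
The $w_k$ are independent and symmetric, with $\E w_kw_k^T=\sigma^2I$,
$\|w_k\|_{\psi_2}\le C_0\sigma$, and $|w_k|\le C_0$ almost surely. In
particular $\sigma\le C_0$.
\end{assumption}

\begin{assumption}\label{ass:bdd}
Almost surely, $|x_k|\le C_0$ and $|\theta_k|\le C_0$ for all $k$.
\end{assumption}

\begin{remark}\label{rem:hyp}
These are Assumptions 3--5 of \cite{W}, with two repairs. First, \cite{W} asks
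only for continuity but uses Lipschitz bounds, in the form
$|y_d^{(\gamma)}(t)-y_{d,k}^{(\gamma)}|=O(\dt)$ and $|W(t)-W_k|=O(\dt)$. Second,
\cite{W} asks the noise to be both Gaussian and bounded, which is impossible.
We keep boundedness and ask only for properties that the Gaussian has. Truly
Gaussian noise is treated in Corollary~\ref{cor:local}.
\end{remark}

Let $\E_k$ be expectation given $w_0,\dots,w_{k-1}$. Put
$m_k=X_{k+1}-\E_kX_{k+1}$ and $P_k=\Phi(t_{k+1},t_k)$. The next lemma replaces
Lemmas 2--5 of \cite{W}.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:ref}--\ref{ass:bdd} there is a constant
$\tau\in(0,1]$ such that, for $\dt\le\tau$, the functions $e(t)$, $W(t)$ and
$\cA(t)$ are bounded by $C$ and $C$-Lipschitz, and
\begin{equation}\label{eq:step}
X_{k+1}=P_kX_k+m_k+r_k,\qquad |r_k|\le C\dt^2 .
\end{equation}
Given $w_0,\dots,w_{k-1}$, the $\psi_2$ norm of $m_k$ is at most $C\dt/\sigma$.
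\end{lemma}

\subsection{Convergence analysis}

Put $\bar P_k=\bar\Phi(t_{k+1},t_k)$, and pass the noise through the averaged
system: $Z_0=0$ and $Z_{k+1}=\bar P_kZ_k+m_k$. Subtracting this from
\eqref{eq:step} gives
\[
X_{k+1}-Z_{k+1}=P_k(X_k-Z_k)+(P_k-\bar P_k)Z_k+r_k,
\]
and therefore
\begin{equation}\label{eq:identity}
X_k=\Phi(t_k,0)X_0+Z_k+Y_k,\qquad
Y_k=\sum_{i<k}\Phi(t_k,t_{i+1})\big[(P_i-\bar P_i)Z_i+r_i\big].
\end{equation}
The first term decays on every path. The second is a sum of martingale
differences with nonrandom weights. If $W$ is nonrandom, the third contains
only the discretization errors $r_i$. More generally, we allow the following.

\begin{assumption}\label{ass:reg}
There are nonrandom measures $\mu_t$ on $[0,t]$, of mass at most $L$, such that
two independent runs of \eqref{eq:alg} almost surely satisfy
$|W(t)-W'(t)|\le\int|e(s)-e'(s)|\,\mu_t(ds)$.
\end{assumption}

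\begin{remark}\label{rem:reg}
The assumption is used only for $\dt\le\tau$, when trajectories are bounded. A
nonrandom regressor is the case $L=0$. If the plant is fully linearizable, as
is the double pendulum of \cite{W}, then $x$ is a smooth function of $\xi_d+e$
and the assumption holds automatically, with $\mu_t$ a point mass at $t$. It
also holds for internal dynamics $\dot\eta=f_0(\xi,\eta)$ which contract in
$\eta$ at a rate $a>0$: add to $\mu_t$ the density $C\exp(-a(t-s))$.
\end{remark}

The next lemma is needed only for the bias, and only when $W$ is random.

\begin{lemma}\label{lem:small}
Let Assumptions~\ref{ass:ref}--\ref{ass:bdd} and \eqref{eq:pe} hold, and let
$\dt\le\tau$. Then, for all $k$, $|\phi_k|\le C(\sigma+\dt)$ almost surely and
$\E|m_k|^2\le C\dt^2$. Here $C$ may also depend on $\delta$ and $c$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:ref}--\ref{ass:reg} and \eqref{eq:pe} hold. Take
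$M,\zeta$ from Lemma~\ref{lem:pe} and put $\rho=\exp(-\zeta\dt)$. There are
constants $C_1,C_2$, independent of $k,\dt,\sigma,\lambda$, such that
\begin{equation}\label{eq:bias}
|\E X_k|\le M\rho^k|X_0|+MC_1\frac{\dt(1+\sigma+\sigma^2)}{\zeta}
\end{equation}
and, for each $\lambda\in(0,1)$, with probability at least $1-\lambda$,
\begin{equation}\label{eq:dev}
|X_k-\E X_k|\le C_2M\sqrt{\frac{\dt\ln(2/\lambda)}{\zeta\sigma^2}} .
\end{equation}
If $W$ is nonrandom, $C_1$ and $C_2$ are also independent of $M$ and $\zeta$.
Otherwise they may depend on $L$, $M$, $\zeta$ and the constants in
\eqref{eq:pe}.
\end{theorem}

\subsection{Tracking without almost sure bounds}

Lemma~\ref{lem:small} shows that the boundedness assumption inherited from
\cite{W} is very restrictive, since it constrains even $\phi_0$. Our proof
relies on this only to sharpen one bias term from $\dt/\sigma^2$ to $\dt$.
Concentration near the origin needs neither Assumption~\ref{ass:bdd} nor
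Assumption~\ref{ass:reg}.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{ass:ref} and \ref{ass:noise} hold, and let $\dt\le\tau$.
Let $\mathcal E_k$ be the event that $|x_i|,|\theta_i|\le C_0$ for $i\le k$ and
that \eqref{eq:pe} holds within $[0,t_k]$. Then, with $C$ depending also on $M$
and $\zeta$,
\[
\mathbb P\Big(\mathcal E_k\ \text{ and }\
|X_k|>M\rho^k|X_0|+C\sqrt{\dt\ln(2/\lambda)/\sigma^2}\Big)\le\lambda .
\]
The same holds for independent $w_i\sim\mathcal N(0,\sigma^2I)$ with
$\sigma\le1$, if $\mathcal E_k$ also requires $|w_i|\le C_0$ for $i<k$.
\end{corollary}

\section{Example}\label{sec:example}

Internal dynamics can amplify the probing noise faster than the transient
decays, and the transient then fluctuates by more than \eqref{eq:dev} allows.
Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,3]$, and consider
\begin{equation}\label{eq:example}
\dot y=u,\qquad\dot\eta=-\eta,\qquad
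\dot z=\chi(y)(1-z)\big[12z+(y-2-\eta)^2\big]-(1-\chi(y))z .
\end{equation}
At $y=0$ the internal dynamics are $\dot\eta=-\eta$ and $\dot z=-z$, so the
plant is exponentially minimum phase. Take $y_d\equiv2$, $K=-2$ and
$\hat u=v+(1-z/2)\theta$, so that $\theta^*=0$ and $W=1-z/2$. Let the $w_k$ be
independent uniform signs, so that $\sigma=1$. Start from
$e=\phi=\eta=\frac12$ and $z=0$.

\begin{proposition}\label{prop:example}
This system satisfies Assumptions~\ref{ass:ref}--\ref{ass:bdd} and
\eqref{eq:pe}, uniformly in $\dt\le\frac12$. However, no constant $C_2$ makes
\eqref{eq:dev} true for all $k$, $\lambda$ and $\dt\le\frac12$.
\end{proposition}

If the square bracket in \eqref{eq:example} is changed to $1+(y-2)^2$, the
first assertion keeps its proof and the $z$ equation becomes contracting. This
gives a system with a random regressor which meets every hypothesis of
Theorem~\ref{thm:main}.

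\section{Conclusion}

The bounds of \cite{W} follow from a difference of squares and one unrolled
recursion. Concentration about the mean requires some control of how the
regressor responds to the noise, and this is automatic for fully linearizable
plants. Concentration near the origin holds for any regressor, for as long as
the trajectory stays bounded and exciting.

\appendix

Appendices A--C prove the lemmas, Appendix D the theorem, and Appendices E and F
the two complements. For a nonrandom regressor, the whole proof of
Theorem~\ref{thm:main} is A, B and Step 1 of D.

\subsection{Proof of Lemma \ref{lem:pe}}

Along $\dot\phi=-Q\phi$ the norm $|\phi|$ is nonincreasing, and
\[
S:=\int_t^{t+\delta}|Q^{1/2}\phi|^2ds
=\tfrac12\big(|\phi(t)|^2-|\phi(t+\delta)|^2\big).
\]
By Cauchy--Schwarz, $|\phi(s)-\phi(t)|\le\omega\sqrt{\delta S}$ on this window.
The triangle inequality in $L^2[t,t+\delta]$ then gives
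\[
\sqrt c\,|\phi(t)|\le\|Q^{1/2}(\cdot)\phi(t)\|_{L^2}
\le(1+\delta\omega^2)\sqrt S .
\]
So $|\phi|^2$ loses at least the fraction $2c/(1+\delta\omega^2)^2$ on each
window, and decays exponentially. Since $A_c$ is Hurwitz, variation of
constants in $\dot e=A_ce+BG\phi$ proves the claim for any $\zeta$ below the
decay rates of both $\phi$ and $\exp(A_ct)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:step}}

Condition on $w_0,\dots,w_{k-1}$, and let $x^w(t)$ be the trajectory on
$[t_k,t_{k+1}]$ when $w_k=w$, for $|w|\le C_0$. The state $x_k$ and the input
are bounded. Hence there is $\tau\in(0,1]$ such that $x^w$ stays within
distance $1$ of $x_k$ when $\dt\le\tau$. In that region the vector field is
bounded and Lipschitz. This gives the assertions about $e$, $W$ and $\cA$ and,
with Gronwall's inequality,
\[
|x^w(t)-x_k|\le C\dt,\qquad |x^w(t)-x^{-w}(t)|\le C\dt|w| .
\]
Write $R_k=R(w)=\frac12|d(w)|^2$, where $d(w)=(e_{k+1}-e_k)/\dt-A_ce_k$. The
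right side of \eqref{eq:error} is Lipschitz in $(t,x)$ and affine in $u$ with
slope $BA_p(x)$. Averaging it over the interval and using \eqref{eq:match},
\begin{align}
d(w)&=B\big(W_k\phi_k+A_p(x_k)w\big)+O(\dt),\label{eq:d}\\
d(w)-d(-w)&=2BA_p(x_k)w+O(\dt|w|).\nonumber
\end{align}
Since $B^TB=I$, the difference of the two costs is
\[
R(w)-R(-w)=\tfrac12\big(d(w)-d(-w)\big)^T\big(d(w)+d(-w)\big)
=2w^TA_p(x_k)^TW_k\phi_k+O(\dt|w|).
\]
The noise is symmetric with covariance $\sigma^2I$, and $W=A_pU$. Thus
\[
\E_k\hat J_k
=\frac{U_k^T}{2\sigma^2}\,\E_k\big[w_k\big(R(w_k)-R(-w_k)\big)\big]
=W_k^TW_k\phi_k+O(\dt).
\]
Together with the mean of \eqref{eq:d}, this says that
$\E_kX_{k+1}=(I+\dt\,\cA(t_k))X_k+O(\dt^2)$. As $\cA$ is bounded and Lipschitz,
\begin{equation}\label{eq:euler}
P_k=I+\dt\,\cA(t_k)+O(\dt^2),
\end{equation}
and \eqref{eq:step} follows. Finally, $R_k\le C$ by \eqref{eq:d}, so
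$|X_{k+1}-X_k|\le C\dt(1+|w_k|/\sigma^2)$. This has $\psi_2$ norm at most
$C\dt/\sigma$, and centering at most doubles the norm. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:small}}

The idea is that, because $R_k\ge0$, a run of unlucky signs keeps pushing
$\phi$ outward. Put $a_k=U_k\phi_k$. Since $\E|w_k|^4\le C\sigma^4$, there is a
constant $\kappa$ with $\E[|w_k|^2;\,|w_k|>\kappa\sigma]\le\sigma^2/2$. Hence
$\E[(a^Tw_k)^2;\,|w_k|\le\kappa\sigma]\ge\sigma^2|a|^2/2$ for every vector $a$.
By symmetry, the event
\[
|w_k|\le\kappa\sigma,\qquad a_k^Tw_k\le-\sigma|a_k|/2
\]
has positive probability given the past. On it, \eqref{eq:alg} and \eqref{eq:d}
give
\begin{align}
|\phi_{k+1}|^2-|\phi_k|^2&\ge\dt\,R_k|a_k|/\sigma+|\phi_{k+1}-\phi_k|^2,
\label{eq:out}\\
|W_k\phi_k|&\le\min\big\{C|a_k|,\ \sqrt{2R_k}+C(\sigma+\dt)\big\}.
\label{eq:min}
\end{align}

Fix $\dt$, $\sigma$ and the history before a step $j$. With positive
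probability the event occurs at each of the next $N$ steps. Choose such a path
on which Assumption~\ref{ass:bdd} and \eqref{eq:pe} hold. The left sides of
\eqref{eq:out} are nonnegative and sum to at most $C$. So they are all $o(1)$,
as $N\to\infty$, on some block of $\lceil\delta/\dt\rceil$ consecutive steps
starting at some $l\ge j$. On this block $\phi_k=\phi_l+o(1)$ and
$R_k|a_k|=o(1)$. By \eqref{eq:min} and the Lipschitz bound on $W$, we get
$|W(t)\phi_l|\le C(\sigma+\dt)+o(1)$ on $[t_l,t_l+\delta]$. Now \eqref{eq:pe}
gives $|\phi_j|\le|\phi_l|\le C(\sigma+\dt)+o(1)$. Letting $N\to\infty$ proves
the first claim.

If $\sigma\le\dt$, it follows that $|\phi_{k+1}-\phi_k|\le C\dt$. If
$\sigma>\dt$, then $R_k\le C(\sigma^2+|w_k|^2)$ by \eqref{eq:d}, so
$\E|\hat J_k|^2\le C\sigma^2\le C$. In both cases
$\E|m_k|^2\le\E|X_{k+1}-X_k|^2\le C\dt^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

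Since $|X_k|\le C$, $\sigma\le C_0$ and $M\ge1$, both bounds are immediate when
$\dt/\zeta\ge\tau/|A_c|$. Assume the opposite. As $\exp(A_ct)$ is a block of
$\Phi(t,0)$, we have $\zeta\le|A_c|$. Hence $\dt\le\tau$, and
\begin{equation}\label{eq:geom}
\sum_{j\ge0}\rho^j\le1+\frac1{\zeta\dt}\le\frac C{\zeta\dt},\qquad
\frac{\dt}\zeta\le C\sqrt{\frac{\dt}{\zeta\sigma^2}} .
\end{equation}

\emph{Step 1: the noise term, and nonrandom regressors.}
The weights in $Z_k=\sum_{i<k}\bar\Phi(t_k,t_{i+1})m_i$ are nonrandom, so
$\E Z_k=0$. Applying \eqref{eq:mgf} conditionally to $m_{k-1},\dots,m_0$ in
turn gives
\[
\E\exp(a^TZ_k)\le
\exp\Big(C|a|^2M^2\frac{\dt^2}{\sigma^2}\sum_{j\ge0}\rho^{2j}\Big),
\]
and so
\begin{equation}\label{eq:Z}
\|Z_k\|_{\psi_2}\le CM\sqrt{\dt/(\zeta\sigma^2)} .
\end{equation}
If $W$ is nonrandom, then $\Phi=\bar\Phi$ and $|Y_k|\le CM\dt/\zeta$. The mean
of \eqref{eq:identity} gives \eqref{eq:bias}. Also
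$X_k-\E X_k=Z_k+Y_k-\E Y_k$, so \eqref{eq:tail}, \eqref{eq:geom} and
\eqref{eq:Z} give \eqref{eq:dev}.

\emph{Step 2: random regressors.}
Constants may now depend on $L,M,\zeta,\delta,c$. Let $\|\cdot\|$ be either the
$\psi_2$ norm or the $L^2$ norm, and put
\[
\varepsilon=\dt+\sup_k\|Z_k\|,\qquad
D_k=\varepsilon+\max_{i\le k}\|X_i-\bar\Phi(t_i,0)X_0\| .
\]
Formula \eqref{eq:euler} also holds for $\bar P_i$ and $\bar\cA$. Hence
$|P_i-\bar P_i|\le C\dt$, which gives $\|Y_k\|\le C\varepsilon$.

Two independent runs satisfy $\|e(s)-e'(s)\|\le2D_i+C\dt\le CD_i$ for
$s\le t_i$. By Assumption~\ref{ass:reg}, $\|\cA(t_i)-\cA'(t_i)\|\le CD_i$.
Averaging over the second run and using \eqref{eq:euler},
\begin{equation}\label{eq:P}
\|P_i-\bar P_i\|\le C\dt\,D_i .
\end{equation}
Insert this in the telescoping sum
\[
\Phi(t_k,0)-\bar\Phi(t_k,0)
=\sum_{i<k}\Phi(t_k,t_{i+1})(P_i-\bar P_i)\bar\Phi(t_i,0).
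\]
With \eqref{eq:identity}, we obtain
$D_k\le C\varepsilon+C\dt\sum_{i<k}\rho^iD_i$. By induction (the discrete
Gronwall inequality) and \eqref{eq:geom},
\[
D_k\le C\varepsilon\prod_{i<k}(1+C\dt\,\rho^i)\le C\varepsilon .
\]

In the $\psi_2$ norm, $\varepsilon\le C\sqrt{\dt}/\sigma$ by \eqref{eq:Z}.
Since $\|X_k-\E X_k\|\le2D_k$, inequality \eqref{eq:tail} gives \eqref{eq:dev}.

In the $L^2$ norm, $\varepsilon^2\le C\dt$, by Lemma~\ref{lem:small} and the
orthogonality of the terms of $Z_k$. Cauchy--Schwarz and \eqref{eq:P} give
$\E|(P_i-\bar P_i)Z_i|\le C\dt\,\varepsilon^2\le C\dt^2$, so
$\E|Y_k|\le C\dt$. Since $|\Phi(t_k,0)X_0|\le M\rho^k|X_0|$ almost surely, the
mean of \eqref{eq:identity} gives \eqref{eq:bias}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:local}}

At step $i$, the proof of Lemma~\ref{lem:step} uses Assumption~\ref{ass:bdd}
only for $x_i$ and $\theta_i$. Set $m_i=0$ from the first step at which these
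bounds fail, and define $Z$ with $\rho I$ in place of $\bar P_i$. Then
\eqref{eq:Z} still holds. On $\mathcal E_k$ so does \eqref{eq:identity}, and
$|P_i-\rho I|\le C\dt$. Therefore, on $\mathcal E_k$,
\[
|X_k|-M\rho^k|X_0|\le|Z_k|+C\dt\sum_{i<k}\rho^{k-1-i}\big(|Z_i|+\dt\big).
\]
The right side has $\psi_2$ norm at most $C\sqrt{\dt}/\sigma$, and
\eqref{eq:tail} applies.

For Gaussian $w$, keep its direction and, on $\{|w|>C_0\}$, replace $|w|^2$ by
its conditional mean on that event. This preserves rotational symmetry and the
covariance, and by Jensen's inequality it does not increase the $\psi_2$ norm.
The conditional mean is largest at $\sigma=1$, since the likelihood ratios are
monotone in $|w|$. So the new noise satisfies Assumption~\ref{ass:noise} with a
larger constant, and it produces the same trajectory on $\mathcal E_k$.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:example}}

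Put $p_k=W_k\phi_k$. The scheme is exactly
\[
e_{k+1}=(1-2\dt)e_k+\dt(p_k+w_k),\qquad
\phi_{k+1}=\phi_k-\tfrac12\dt\,W_k(p_k+w_k)^2w_k .
\]
Suppose $|e_k|,|p_k|\le1$ and $z_k\in[0,1)$. Then $|e|\le1$ throughout the
step, so $\chi(y)=1$ and $z$ is nondecreasing in $[0,1)$. Thus
$\frac12\le W_{k+1}\le W_k\le1$. Moreover $W_k\phi_{k+1}$ lies between $p_k$
and $-w_k$, so $|p_{k+1}|\le1$. Induction proves the first assertion.

The martingale increments are $O(\dt)$. By Doob's and Gronwall's inequalities,
as $\dt\to0$ the process therefore follows
\[
\dot e=-2e+W\phi,\qquad\dot\phi=-W^2\phi,
\]
coupled to the equations for $\eta$ and $z$, uniformly in probability on
bounded time intervals. From our initial condition the solution is
$e=\phi=\eta=\frac12\exp(-t)$, $z=0$. Hence $\E\phi_k\to\frac12\exp(-t)$ when
$t_k\to t$.

Fix a small $s>0$, take $\dt=s/N$, and condition on $w_0=\dots=w_{N-1}=1$, an
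event of probability $2^{-N}$. On $[0,s]$ we have $\dot e-\dot\eta=1+O(s)$, so
$e-\eta\ge t/2$. It follows that $z(s)\ge s^3/24$, while
$\phi_N=\frac12+O(s)$. From then on $\frac d{dt}\ln\frac z{1-z}\ge12$. So
$z\ge\frac12$ and $W\le\frac34$ after the time
$T=s+\frac1{12}\ln(24/s^3)$.

Let $k=\lceil(T+1)/\dt\rceil$ and $N\to\infty$. Applying the limit equation
from time $s$, with conditional probability tending to one,
\[
\phi_k-\E\phi_k\ge
\exp(-T)\Big[\big(\tfrac12-O(s)\big)\exp(-\tfrac9{16})-\tfrac12\exp(-1)\Big]
-o(1)\ge c's^{1/4},
\]
where $c'>0$ is absolute. For large $N$ this deviation thus has probability at
least $2^{-N-1}$. But for $\lambda=2^{-N-2}$ the right side of \eqref{eq:dev}
is at most a fixed multiple of $C_2\sqrt s$. For small $s$ this is a
contradiction. \hfill$\square$

\end{document}
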